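\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathfrak H}
\newcommand{\U}{\mathcal U}
\newcommand{\G}{\mathcal G}
\newcommand{\x}{\mathbf x}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Which saddles can a local agent find?\\ A sharp threshold for the instability index\\ in random energy landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a parabolic well of relative strength $m$ perturbed by a smooth isotropic Gaussian field in $N\gg1$ dimensions. Grela and Khoruzhenko described its glass-like transition at $m=1$ through the mean numbers of saddles with given instability index. We determine which indices can be found by a local agent, that is, by an arbitrary algorithm making $o(N)$ evaluations of the energy and its gradient. Approximate stationary points with index close to $\kappa N$ can be found if and only if $\kappa\le\kappa_*(m)$, and at any fixed accuracy a number of evaluations independent of $N$ then suffices. The threshold is given by an explicit control problem in the plane. It vanishes for $m\ge1$ and is positive for $m<1$. At the transition $\kappa_*(m)\sim3.307\ldots(1-m)^3$, with a closed-form constant that does not depend on the covariance. Thus, close to the transition, the saddles that dominate the mean count are out of reach, while the index predicted to dominate the typical count is reachable.
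\end{abstract}

\section{Introduction}

Much of what is known about rugged functions of many variables comes from counting their stationary points. For Gaussian landscapes the Kac--Rice formula gives the mean numbers of minima and saddles \cite{F04,BD,FN}, and saddles are believed to govern slow relaxation in glasses \cite{KL}. An optimizer, however, does not sample stationary points uniformly. It sees values and gradients where it has been, and a population of saddles matters to it only if it can get there.

A basic test case is a Gaussian field confined by a parabola. As the confinement weakens, a single minimum gives way to exponentially many stationary points on average \cite{F04}. Grela and Khoruzhenko \cite{GK} computed the annealed distribution of the instability index across this transition. They found that minima cease to be the largest population, and called this the toppling of the stability hierarchy. One of their motivations was the local agent that meets saddles while probing the landscape. Lacroix-A-Chez-Toine, Le Doussal and Ros \cite{LLR} have since obtained the typical counts by a replica calculation, and these differ from the mean ones. Neither count tells us what an agent can find.

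For the lowest reachable \emph{energy} of a spin glass there is a sharp theory. It combines incremental algorithms \cite{Subag,AMS,Sellke} with a matching obstruction for Lipschitz algorithms \cite{HS1}. Related ideas give algorithms for random systems of equations \cite{MS} and thresholds for projection pursuit \cite{HSS}. Less is known about the \emph{stability} of the points reached. In spherical models, low-temperature Langevin dynamics finds the optimum in the topologically trivial phase \cite{HS2}. Without an external field it avoids strictly stable wells on bounded time scales \cite{HS3}; weak fields and wider classes of algorithms were left open there. To our knowledge, no sharp threshold for the index is available. The task is of a different kind from minimization, since $N$ equations are imposed and no energy need be lowered.

The aim of this work is to find that threshold in the model of \cite{GK}, for every strength of confinement. The only restriction on the agent is that it makes $o(N)$ queries. We assume no continuity, no bound on its computations, and no rule for its moves.

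\section{Main results}

The landscape is
\begin{equation}\label{model}
E(\x)=\frac m2|\x|^2+V(\x),\qquad \mathbb E\,V(\x)V(\x')=Nf\Big(\frac{|\x-\x'|^2}{2N}\Big),\qquad \x\in\R^N,
\end{equation}
where $m>0$ and $V$ is a centred Gaussian field. Throughout we assume that
\[
f(r)=\int_{(0,\infty)}e^{-tr}\,\nu(dt),\qquad f''(0)=1,
\]
for a finite measure $\nu$ with finite moments of all orders. Up to normalization and an additive constant, these are all the smooth non-constant covariances valid in every dimension \cite{Sch}. The transition is at $m=1$. We write $f_j=(-1)^jf^{(j)}>0$.

\subsection{Local agents}

An \emph{agent with $n$ queries} chooses $n$ points one after another, learns $E$ and $\nabla E$ at each, and outputs a point $\x$. Each choice may be any measurable function of the earlier answers and of independent randomness. We describe the output by
\[
u(\x)=\frac1N|\nabla E(\x)|^2,\qquad z(\x)=\frac1N\tr\nabla^2E(\x),
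\]
and by its instability index $k(\x)$, the number of negative eigenvalues of $\nabla^2E(\x)$. The semicircle law of radius $2$ centred at $z$ gives the negative half-line the mass
\begin{equation}\label{kappa}
\kappa(z)=\frac2\pi\int_{z/2}^\infty\sqrt{(1-\lambda^2)_+}\,d\lambda .
\end{equation}
We call a fraction $\kappa\in[0,1]$ \emph{reachable} if, for every $\epsilon>0$, some agent with $o(N)$ queries achieves
\begin{equation}\label{goal}
u(\x)\le\epsilon,\qquad |k(\x)/N-\kappa|\le\epsilon
\end{equation}
with a probability that does not tend to zero as $N\to\infty$.

\subsection{The reachable region}

The answer is expressed through paths $(z(\rho),u(\rho))$ in the plane. The parameter $\rho\ge0$ is the squared distance per coordinate that the agent has still to travel, so it decreases to zero. A dot will mean $-d/d\rho$. With all $f_j$ evaluated at $\rho$, put
\[
B=f_2,\qquad D=\sqrt{f_4-f_3^2/f_2},\qquad \delta=m^2-B,\qquad y=z-m-B/m .
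\]
A \emph{seed} is a point $(\rho,z,u)$ in the closure of the set on which $\delta>0$,
\begin{equation}\label{cone}
u\ge\delta y^2/f_3,
\end{equation}
and
\begin{equation}\label{stab}
y^2\,\frac{m^2+B}{\delta}\Big(\frac1\delta+\frac{D^2}{f_3^2}\Big)<\frac{\delta^2}{m^4}-\frac{4y}m-\frac{y^2}B .
\end{equation}
A \emph{control} is a triple $(\xi,p,q)$ with $p\ge0$ and $\xi^2+p^2+q^2\le1$. Its cost is
\begin{equation}\label{cost}
\Gamma=(z-2\sqrt B\,\xi)^2+B\Big(\sqrt{1-\xi^2}-\sqrt{1-\xi^2-p^2-q^2}\Big)^2 .
\end{equation}
An absolutely continuous path $(z,u):[0,\rho_0]\to\R\times[0,\infty)$, with $0\le\rho_0<\infty$, is \emph{admissible} if it starts from a seed at $\rho=\rho_0$ and, for some measurable control, satisfies almost everywhere
\begin{equation}\label{flow}
\dot z=\frac{f_3}{\sqrt B}\,\xi+Dq,\qquad \dot u\ge\Gamma-2p\sqrt{f_3u}.
\end{equation}
Informally, $\xi$ selects the part of the Hessian spectrum in which the agent steps, and $\Gamma$ is the squared gradient this creates. The controls $p$ and $q$ use third and fourth derivatives to cancel the existing gradient and to shift the spectrum.

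Let $\mathcal A$ be the set of endpoints $(z(0),u(0))$ of admissible paths.

\begin{theorem}\label{t1}
For every $m>0$ the set $\mathcal A$ is closed and convex, and the following hold as $N\to\infty$.
\begin{enumerate}
\item[(i)] For every $(z,u)\in\mathcal A$ and $\epsilon>0$, an agent with a number of queries independent of $N$ achieves $|z(\x)-z|\le\epsilon$ and $u(\x)\le u+\epsilon$ with probability tending to one.
\item[(ii)] Fix $\bar u<\infty$ and any agent with $o(N)$ queries. On the event $u(\x)\le\bar u$, the distance from $(z(\x),u(\x))$ to $\mathcal A$ tends to zero in probability. So does the L\'evy distance between the spectral distribution of $\nabla^2E(\x)$ and the semicircle law of radius $2$ centred at $z(\x)$.
\end{enumerate}
\end{theorem}

\subsection{Toppling as seen by an agent}

Stationary points correspond to the line $u=0$. Define
\[
z_*(m)=\min\{z:(z,0)\in\mathcal A\},\qquad \kappa_*(m)=\kappa(z_*(m)).
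\]

\begin{theorem}\label{t2}
The reachable fractions form the interval $[0,\kappa_*(m)]$. For each of them and each $\epsilon>0$, \eqref{goal} is achieved with probability tending to one by a number of queries independent of $N$. There are two phases.
\begin{enumerate}
\item[a)] For $m\ge1$, $(z,0)\in\mathcal A$ exactly when $z=m+1/m$. Hence $\kappa_*(m)=0$.
\item[b)] For $m<1$, $(z,0)\in\mathcal A$ exactly when $z_*(m)\le z\le2$, and $-2\le z_*(m)<2$. Hence $\kappa_*(m)>0$.
\end{enumerate}
\end{theorem}

So saddles of extensive index become accessible exactly at the transition. Strictly stable wells are lost at the same point. Indeed, for $m\le1$ and any $g>0$, the two theorems give an $\epsilon>0$ such that every agent with $o(N)$ queries has vanishing probability of achieving $u(\x)\le\epsilon$ and $\nabla^2E(\x)\succeq g$.

\subsection{Universality at the transition}

\begin{theorem}\label{t3}
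Let $b=\frac13\sqrt{2\sqrt6-3}$ and
\[
\Lambda=\frac{3+2\sqrt6}{(3-2b^{-1}\arctan b)^2}=6.239\ldots
\]
For every covariance $f$ as above, as $m\uparrow1$,
\[
2-z_*(m)\sim\Lambda(1-m)^2,\qquad \kappa_*(m)\sim\frac{2\Lambda^{3/2}}{3\pi}(1-m)^3 .
\]
\end{theorem}

Table~\ref{tab} compares this with the counts. The index that dominates the mean count is far above the threshold. The index predicted to dominate the typical count is well below it. The threshold falls short of the predicted end of the positive typical complexity by less than one per cent.

\begin{table}[h]\centering\small
\caption{Leading behaviour as $\theta=1-m\downarrow0$. The second and fourth rows come from expanding the replica-symmetric formulas (12), (18) and (19) of \cite{LLR} in the gradient case. They are predictions and are not used in our proofs.}\label{tab}
\medskip
\begin{tabular}{@{}lll@{}}\toprule
Saddles & $2-z$ & $k/N$\\\midrule
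Dominant in the mean count \cite{GK} & $2\theta$ & $\frac{4\sqrt2}{3\pi}\theta^{3/2}$\\
Dominant in the typical count \cite{LLR} & $3\theta^2$ & $1.103\,\theta^3$\\
Most unstable reachable (Theorem~\ref{t3}) & $6.239\,\theta^2$ & $3.307\,\theta^3$\\
End of the positive typical complexity \cite{LLR} & $6.266\,\theta^2$ & $3.328\,\theta^3$\\\bottomrule
\end{tabular}
\end{table}

\section{Methods}

The first step, in Appendix~\ref{A}, removes the randomness. In a frame built from an agent's queries, the energy per coordinate is close to a function $\frac m2|c|^2+c\cdot F(c)$ on $\ell^2$. The order of the queries gives $F$ a triangular structure. The argument uses Gaussian conditioning, as in \cite{Bolt,CMW} and, for isotropic fields, \cite{BDo}.

Appendix~\ref{B} constructs agents that follow any admissible path. A seed is found by an iteration in the style of Bolthausen \cite{Bolt}, for which \eqref{stab} is the de Almeida--Thouless condition. The agent then takes small orthogonal steps, as in Subag's Hessian descent \cite{Subag}. This two-stage design comes from energy optimization \cite{Sellke}.

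Appendix~\ref{C} proves that nothing else is possible, and is the main part of the argument. Suppose the boundary of the reachable region advances faster than \eqref{flow} allows. A point on it is then a stationary point of a combination of $z$ and $u$, and the speed forces a gap in the bulk spectrum of the Hessian of that combination. The gap and the triangular structure together force the point to be a seed. Here we use the matrix Dyson equation and subordination from free probability \cite{Lehner,Biane}, in a special case that we derive directly. A viability theorem \cite{CLSW} then traces every reachable point back to a seed.

Appendix~\ref{D} analyses the control problem and proves Theorems~\ref{t2} and~\ref{t3}.

\section{Conclusions}

For a local agent, the glass-like transition is the point at which strictly stable wells are lost and an interval of extensive indices opens. The length of this interval grows with exponent $3$ and a universal amplitude, whereas the annealed index grows with exponent $3/2$.

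Our results concern approximate stationary points and resolve the index on the scale $N$. The obstruction is to agents with $o(N)$ queries, and we make no claim about all polynomial-time algorithms. The fixed energy model, the spherical $p$-spin model and the non-gradient flows discussed in \cite{GK} are not treated here. It would also be interesting to know whether the small gap between the last two rows of Table~\ref{tab} contains stationary points.

\appendix
\numberwithin{equation}{section}

\section{Reduction to a deterministic landscape}\label{A}

\subsection{Explorations}

For a real Hilbert space $U$, let $\HH(U)$ be the space of $\nu$-square-integrable functions of $t$ with values in the symmetric Fock space over $U$. Write $\Omega$ for the vacuum and $a^\dagger,a$ for the creation and annihilation operators, with $[a(v),a^\dagger(v')]=v\cdot v'$. Put
\[
\Phi(x,\rho)=e^{-t(|x|^2+\rho)/2}e^{\sqrt t\,a^\dagger(x)}\Omega,\qquad \Psi=\sqrt t\,\Phi .
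\]
Then
\begin{gather}
\langle t^j\Phi(x,\rho),\Phi(x',\rho')\rangle=f_j\big(\tfrac12(\rho+\rho'+|x-x'|^2)\big),\label{kernel}\\
\partial_v\Phi=(\sqrt t\,a^\dagger(v)-t\,v\cdot x)\Phi,\qquad a(v)\Phi=\sqrt t\,(v\cdot x)\Phi,\qquad 2\partial_\rho\Phi=-t\Phi.\label{rules}
\end{gather}
The rules \eqref{rules} also hold for $\Psi$. By \eqref{kernel}, derivatives of $\Phi$ and $\Psi$ of each order are bounded, uniformly in $x$, $\rho$ and $U$.

An \emph{exploration} is a sequence $\phi_j\in\HH(\R^{j-1})$, $j\ge1$, whose non-zero members form an orthonormal basis of $\HH(\ell^2)$. Any finite sequence $\phi_j\in\HH(\R^{j-1})$ with orthonormal non-zero members extends to an exploration: apply Gram--Schmidt to a dense sequence in $\bigcup_j\HH(\R^j)$, inserting zeros where needed.

An exploration defines an isometry $\U:\HH(\ell^2)\to\ell^2$ by $(\U\psi)_j=\langle\phi_j,\psi\rangle$. For $c\in\ell^2$ and $\rho\ge0$ put
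\[
F=\U\Psi(c,\rho),\quad T=\partial F/\partial c,\quad w=-\U t\Psi(c,\rho),\quad G=mc+F+T^\top c,\quad z=m+w\cdot c .
\]
Thus $G$ is the gradient of $\frac m2|c|^2+c\cdot F$. By \eqref{kernel},
\begin{equation}\label{ids}
|F|^2=f_1,\quad T^\top T=B,\quad |w|^2=f_3,\quad w\cdot F=-B,\quad T^\top F=T^\top w=0 .
\end{equation}
Let $\mathcal R$ be the closure of the set of triples $(\rho,z,u)$ with $u\ge|G|^2$, over all explorations, all $c$ and all $\rho\ge0$. Write $\mathcal R_\rho$ for its sections.

By continuity, finitely supported $c$ suffice in this definition. If $c\in\R^k$, then $G_j=F_j$ for $j>k$, so
\begin{equation}\label{finite}
|G|^2=\sum_{j\le k}G_j^2+\operatorname{dist}^2\big(\Psi(c,\rho),\operatorname{span}(\phi_1,\dots,\phi_k)\big).
\end{equation}
In this case $z$ and $|G|^2$ depend only on $\phi_1,\dots,\phi_k$, and do so continuously.

\begin{lemma}\label{bounds}
There is $C=C(f,m)$ such that always $|z|\le C$ and $m|c|\le|G|+C$. Every point of $\mathcal R$ with $\delta>0$ satisfies \eqref{cone}.
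\end{lemma}

\begin{proof}
Let $r_j=\sum_{i\ge j}c_i^2$. The projection of $\Psi(c,\rho)$ on $\HH(\R^{j-1})$ is $\Psi(c_{<j},\rho+r_j)$. Hence the projections of $t\Psi$ and of $\partial_v\Psi$, $|v|=1$, have squared norms at most $f_3(r_j)$ and $f_2(r_j)+r_jf_3(r_j)$. Both are $O((1+r_j)^{-2})$, because $f_j(r)=O((1+r)^{-j})$.

In $w\cdot c=-\sum_jc_j\langle\phi_j,t\Psi\rangle$ and $v\cdot T^\top c=\sum_jc_j\langle\phi_j,\partial_v\Psi\rangle$, the indices with $2^n<r_j\le2^{n+1}$, $n\ge0$, therefore contribute $O(2^{n/2}2^{-n})$. Those with $r_j\le1$ contribute $O(1)$. This proves the first claim.

Put $\eta=mc+F$. By \eqref{ids}, $mG=(m+T^\top)\eta$ and $my=w\cdot\eta$. If $\delta>0$, it follows that $y=G\cdot(m+T)^{-1}w$. The vectors $T^nw$ are orthogonal with squared norms $B^nf_3$. So $|(m+T)^{-1}w|^2=f_3/\delta$, which gives \eqref{cone}.
\end{proof}

\subsection{Agents and explorations}

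\begin{proposition}\label{reduce}
Statements (i) and (ii) of Theorem~\ref{t1} hold with $\mathcal R_0$ in place of $\mathcal A$.
\end{proposition}

\begin{proof}
Here $\rho=0$ unless shown. Realize the landscape as
\[
N^{-1}E(\sqrt Nx)=\tfrac m2|x|^2+N^{-1/2}\G(\Phi(x)),
\]
where $\G$ is an isonormal Gaussian process on $\HH(\R^N)$.

\emph{The frame.} Consider a procedure that builds orthonormal vectors $e_1,\dots,e_k$ in $\R^N$, with $k=o(N)$. Identify $U_j=\operatorname{span}(e_1,\dots,e_j)$ with $\R^j$. Before step $j$, the restriction of $\G$ to $\HH(U_{j-1})$ has been revealed. Step $j$ is of one of two kinds, chosen from the information so far.
\begin{itemize}
\item A \emph{free step} chooses $e_j\perp U_{j-1}$ and sets $\phi_j=0$.
\item A \emph{probing step} chooses a unit vector $\phi_j\in\HH(U_{j-1})$ orthogonal to the earlier $\phi_l$. It reveals the vector $b_j\in U_{j-1}^\perp$ defined by $b_j\cdot v=\G(a^\dagger(v)\phi_j)$ for $v\perp U_{j-1}$, and sets $e_j=b_j/|b_j|$.
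\end{itemize}
After either kind, $\G$ is revealed on $\HH(U_j)$. It is then known precisely on
\begin{equation}\label{known}
\HH(U_j)\oplus\bigoplus_{l\le j}a^\dagger(U_j^\perp)\phi_l,
\end{equation}
and it vanishes on all summands but the first.

Each subspace that we reveal is determined by the preceding information. So $\G$ remains conditionally isonormal on the orthogonal complement of what is known. In particular $|b_j|^2$ has the $\chi^2_{N-j+1}$ law. Within $\HH(U_j)\ominus\HH(U_{j-1})$, the only values known once $e_j$ is fixed are those on $a^\dagger(e_j)\phi_l$, $l\le j$. They equal $|b_j|$ for $l=j$ in a probing step, and zero otherwise. For $\phi_l\neq0$, replace them by new independent standard Gaussians $g_{jl}$. This produces an isonormal process $\tilde\G$ on the fixed space $\HH(\R^k)$.

By \eqref{rules}, $\langle a^\dagger(e_j)\phi_l,\Phi(x)\rangle=x_jF_l(x)$. Hence, for $x\in U_k$,
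\begin{equation}\label{rep}
\begin{aligned}
N^{-1/2}\G(\Phi(x))&=x\cdot(1+\mathcal E)F(x)+N^{-1/2}\tilde\G(\Phi(x)),\\
-N^{-1/2}\G(t\Phi(x))&=x\cdot(1+\mathcal E)w(x)-N^{-1/2}\tilde\G(t\Phi(x)).
\end{aligned}
\end{equation}
The $k\times k$ matrix $\mathcal E$ is the sum of the triangular matrix $-N^{-1/2}(g_{jl})$ and a diagonal matrix with entries $N^{-1/2}|b_j|-1$ at the probing steps. Its norm tends to zero in probability.

By Dudley's entropy bound \cite{AT}, the expected suprema over $|x|\le R$ of $|\tilde\G(t\Phi(x))|$, and of the norms of the gradient and Hessian of $\tilde\G(\Phi(x))$, are $O(\sqrt{k\log(2+R)})$. So the errors in \eqref{rep}, and the gradient of the error in its first line, tend to zero uniformly on bounded sets. Apply the same bound to $\G$, with $k=N$, together with Gaussian concentration on balls of dyadic radii. With probability tending to one, all points with $u\le\bar u$ then lie in a fixed ball of the variable $x$, on which $\nabla^2E$ is bounded.

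\emph{Proof of (ii).} A query at $\sqrt Nx$ is simulated by two steps. A free step puts $x$ in the frame. A probing step puts $\Psi(x)$ in the span of the $\phi_l$. If a step is unnecessary, take an arbitrary free step instead. For $v$ orthogonal to the frame, $\partial_v\Phi(x)=a^\dagger(v)\Psi(x)$. So the gradient at $x$ now lies in the frame, and the answer to the query is known.

Add a last query at the output $\x=\sqrt Nc$. On the event $u(\x)\le\bar u$, \eqref{rep} gives $u(\x)=|G|^2+o(1)$. For $v,v'\perp U_k$,
\[
\partial_v\partial_{v'}\Phi(c)=t\,a^\dagger(v)a^\dagger(v')\Phi(c)-(v\cdot v')\,t\Phi(c).
\]
The first term is orthogonal to \eqref{known}. Conditionally on the procedure, it contributes a GOE matrix with off-diagonal variance $1/N$. By \eqref{rep}, the compression of $\nabla^2E(\x)$ to $U_k^\perp$ is this matrix plus $m+w\cdot c+o(1)$ times the identity. Since $k=o(N)$, we get $z(\x)=m+w\cdot c+o(1)$. Wigner's theorem and interlacing give the statement about the spectrum.

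\emph{Proof of (i).} It suffices to approximate given $\phi_1,\dots,\phi_k$ and $c\in\R^k$. The vectors $\Psi(x,\rho)$, with $x\in\R^j$ and $\rho\ge0$, span a dense subspace of $\HH(\R^j)$. This follows from the uniqueness of Laplace transforms and the totality of exponential vectors.

Begin with $n$ additional free steps, in directions $v_1,\dots,v_n$. By \eqref{kernel}, $n^{-1}\sum_i\Psi(x+\sqrt\rho\,v_i,0)$ is within $O(n^{-1/2})$ of $\Psi(x,\rho)$. After Gram--Schmidt, we can therefore approximate the non-zero $\phi_j$ arbitrarily well by orthonormal finite combinations $\sum_i\alpha_i\Psi(x_i,0)$. Here each $x_i$ lies in the frame already built, and its coordinates and the coefficients do not depend on $N$.

For such a combination, $b_j$ is the component of $\sum_i\alpha_i\nabla E(\sqrt Nx_i)$ orthogonal to the frame. So an agent can build the frame and output $\sqrt Nc$. The computation in the proof of (ii), together with \eqref{finite}, gives the claim.
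\end{proof}

It remains to show that $\mathcal R_0=\mathcal A$ and that this set is convex.

\section{Admissible paths can be followed}\label{B}

\subsection{Stability}

Fix $\rho$ and $\gamma\in\R$. For $c,\hat c\in\ell^2$ put
\[
\mathsf h=\partial_{\hat c}\Psi(c,\rho)-\gamma t\Psi(c,\rho),\qquad h=\U\mathsf h=T\hat c+\gamma w,\qquad X=\binom c{\hat c},\qquad Y=\binom hF .
\]
Matrices of size two act on the columns $X$ and $Y$, and operators on $\ell^2$ act on their entries. Define
\[
\alpha=-\frac{\gamma f_3}{\sqrt B},\qquad W=f_3|\hat c|^2+\gamma^2D^2,\qquad
A=\begin{pmatrix}\alpha&\sqrt B\\ \sqrt B&0\end{pmatrix},\qquad J=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]
Call a symmetric matrix $M$ \emph{stable} if $Q=MA$ has spectral radius less than one and
\[
W\sum_{n\ge0}(Q^nM)_{11}^2<1 .
\]
In that case there are $W'>W$ and $\Pi\succ0$ such that
\begin{equation}\label{lyap}
Q\Pi Q^\top+W'MJ\Pi JM\prec\Pi .
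\end{equation}
Indeed, take $\Pi=\sum_nQ^n(W'MJM+\iota I)(Q^\top)^n$, with $W'-W$ and $\iota>0$ so small that $\Pi_{11}<1$.

\begin{lemma}\label{AT}
Suppose that
\begin{equation}\label{root}
M=\begin{pmatrix}\chi&1/m\\1/m&0\end{pmatrix},\qquad \delta|\hat c|^2=f_3\gamma^2,\qquad y=-\chi f_3\gamma .
\end{equation}
Then $M$ is stable if and only if $\delta>0$ and \eqref{stab} holds.
\end{lemma}

\begin{proof}
The matrix $Q$ has determinant $d=B/m^2$ and trace $s=y/\sqrt B+2\sqrt B/m$. Its spectral radius is less than one exactly when $d<1$ and $|s|<1+d$. We have $(Q^nM)_{11}=\chi q_n$, where $q_0=1$, $q_1=s$ and $q_{n+1}=sq_n-dq_{n-1}$. This recursion gives
\[
\sum_nq_n^2=\frac{1+d}{(1-d)\,[(1+d)^2-s^2]}.
\]
Finally, $W\chi^2=y^2(1/\delta+D^2/f_3^2)$, and $(1+d)^2-s^2$ is the right-hand side of \eqref{stab}.
\end{proof}

\subsection{Finding a seed}

\begin{proposition}\label{seeds}
Every seed belongs to $\mathcal R$.
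\end{proposition}

\begin{proof}
The set $\mathcal R$ is closed and is preserved by increasing $u$. So we may assume $\delta>0$, \eqref{stab}, and equality in \eqref{cone}. Take $\chi=1$ and $\gamma=-y/f_3$ in \eqref{root}, and any exploration with $\phi_1=\phi_2=0$. We iterate
\[
X^{j+1}=-MY(X^j).
\]
By \eqref{ids}, this preserves $|\hat c|^2=f_3\gamma^2/\delta$, and every iterate has the same Gram matrix. Choose $X^0$ with that Gram matrix and supported on the first two coordinates. Its entries are then orthogonal to those of $X^1$.

For consecutive iterates $X,X'$, put $d=\frac12|c-c'|^2$, $e=\frac12|\hat c-\hat c'|^2$, $R=\hat c\cdot(c-c')$ and $R'=\hat c'\cdot(c'-c)$. Differentiating \eqref{kernel} gives, with the $f_j$ evaluated at $\rho+d$,
\[
F\cdot F'=f_1,\qquad h\cdot F'=-f_2\,(\gamma+R),\qquad h\cdot h'=f_2\,\hat c\cdot\hat c'+f_3\,(\gamma+R)(\gamma+R').
\]
The properties $R=R'$ and $\hat c\cdot\hat c'\ge0$ hold for the first pair. They make the matrix of products between $Y$ and $Y'$ symmetric and $h\cdot h'$ non-negative, so they pass to the next pair. The Gram matrix of $X-X'$ is thus $\Delta=2\left(\begin{smallmatrix}d&R\\R&e\end{smallmatrix}\right)$.

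For real $k_1,k_2$, the same formulas give
\[
\tfrac12|k_1(h-h')+k_2(F-F')|^2=\int[g_t(0)-g_t(1)]\,te^{-t\rho}\nu(dt),
\]
where
\[
g_t(s)=e^{-tsd}\big[\sigma^2+k_1^2t(|\hat c|^2-se)\big],\qquad \sigma=k_1t(\gamma+sR)-k_2 .
\]
Since $R^2\le de$ and $e\le|\hat c|^2$, for $0\le s\le1$ we have
\[
g_t''(s)=t^2e^{-tsd}\big[(d\sigma-2k_1R)^2+2k_1^2(de-R^2)+k_1^2td^2(|\hat c|^2-se)\big]\ge0 .
\]
So $g_t(0)-g_t(1)\le-g_t'(0)$. Integrating over $t$ shows that the Gram matrix of $Y-Y'$ is at most $A\Delta A+WJ\Delta J$. Hence
\[
\Delta^{j+1}\preceq Q\Delta^jQ^\top+WMJ\Delta^jJM .
\]
By Lemma~\ref{AT} and \eqref{lyap}, $\Delta^j$ decays geometrically, so the iterates converge. The limit satisfies $h=-m\hat c$ and $c=-h-F/m$. By \eqref{ids} it has $G=\delta\hat c$ and $z=m+B/m+y$. Thus $|G|^2=\delta y^2/f_3$.
\end{proof}

\subsection{Taking a step}

\begin{proposition}\label{forward}
Every admissible path stays in $\mathcal R$. In particular $\mathcal A\subset\mathcal R_0$.
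\end{proposition}

\begin{proof}
We claim that for $(\rho,z,u)\in\mathcal R$, any control, and $0<\tau\le\min(\rho,1)$,
\begin{equation}\label{euler}
\Big(\rho-\tau,\ \ z+\tau\big(f_3\xi/\sqrt B+Dq\big),\ \ u+\tau\big(\Gamma-2p\sqrt{f_3u}\big)+C\tau^{3/2}\Big)\in\mathcal R .
\end{equation}
If $D=0$ we may take $q=0$, since this only lowers $\Gamma$. By \eqref{finite} we may assume that $c,G\in\R^k$ and that $\Psi=\Psi(c,\rho)$ lies in the span of $\phi_1,\dots,\phi_k$. We are free to choose the later $\phi_j$.

Write $G=|G|\hat G$ with $\hat G\in\R^k$ a unit vector, and put
\[
\psi_0=\frac{\sqrt t\,\Psi}{\sqrt B},\qquad
\psi_1=-p\,\frac{\sqrt t\,\partial_{\hat G}\Psi}{\sqrt{f_3}}-q\,\frac{\sqrt t\,(t-f_3/B)\Psi}{D},
\]
omitting the last term if $D=0$. The three fractions are orthonormal by \eqref{kernel}.

Let $s=\sqrt{1-\xi^2}$ and $\sigma=\sqrt{s^2-p^2-q^2}$. By continuity assume $s>0$. Name the next $2n$ coordinate vectors $e_1,e_1',\dots,e_n,e_n'$. The vectors
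\[
\mathsf f_l=a^\dagger(e_l)\psi_0,\qquad \mathsf f_l'=s^{-1}\big(a^\dagger(e_l)\psi_1-\sigma a^\dagger(e_l')\psi_0\big)
\]
are orthonormal and orthogonal to $\HH(\R^k)$. Continue the exploration by assigning $0$ to $e_1$ and $e_1'$, the vector $-\xi\mathsf f_l+s\mathsf f_l'$ to $e_{l+1}$, and $s\mathsf f_l+\xi\mathsf f_l'$ to $e_{l+1}'$. Put $e=n^{-1/2}\sum_le_l$ and $e'=n^{-1/2}\sum_le_l'$. Up to errors $O(n^{-1/2})$,
\[
\U a^\dagger(e)\psi_0=-\xi e+se',\qquad \U^\top e=-a^\dagger(\xi e+\sigma e')\psi_0+a^\dagger(e)\psi_1 .
\]
Now move to $(c+\sqrt\tau e,\rho-\tau)$. This replaces $\Psi$ by $\exp(\sqrt{t\tau}\,a^\dagger(e))\Psi$. Compare degrees in the new creation operators and let $n\to\infty$. The change in $z$ is
\[
-\tau\langle-\xi\psi_0+\psi_1,\,t^{3/2}\Psi\rangle=\tau(f_3\xi/\sqrt B+Dq).
\]
For $v\in\R^k$, the change in $v\cdot G$ is
\[
\tau\langle-\xi\psi_0+\psi_1,\sqrt t\,\partial_v\Psi\rangle=-\tau p\sqrt{f_3}\;v\cdot\hat G .
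\]
By \eqref{rules}, the part of the new gradient orthogonal to $\R^k$ is
\[
\sqrt\tau\,\big[ze+\sqrt B(-\xi e+se')-\sqrt B(\xi e+\sigma e')\big]+O(\tau).
\]
Its squared norm is $\tau\Gamma+O(\tau^{3/2})$. Since $|G|^2\le u$, this proves \eqref{euler}.

Start from a seed, approximate the control by step functions, and iterate \eqref{euler}. This is an Euler scheme for \eqref{flow} with equality. A subsequence converges to a solution, which lies in $\mathcal R$. The right-hand side for $\dot u$ is non-increasing in $u$. So this solution lies below every solution of the inequality with the same control and initial point.
\end{proof}

\section{Every reachable point comes from a seed}\label{C}

\subsection{A boundary that moves too fast}

For $\gamma\in\R$ and $\beta\ge0$, let
\[
\mathsf m(\rho,z,u)=\min_{\xi,p,q}\big[2\gamma(f_3\xi/\sqrt B+Dq)+\beta(\Gamma-2p\sqrt{f_3u})\big].
\]
This is the least rate of change of $2\gamma z+\beta u$ allowed by \eqref{flow}.

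\begin{proposition}\label{gap}
Fix $\rho$ and $(\gamma,\beta)\ne(0,0)$ with $\beta\ge0$. Consider a sequence of explorations and bounded vectors $c$ along which
\[
\nabla_c(2\gamma z+\beta|G|^2)\to0,\qquad \partial_\rho(2\gamma z+\beta|G|^2)\to\zeta,
\]
and $(z,|G|^2)$ converges to a limit $(z,u)$. Suppose that $\zeta+\mathsf m(\rho,z,u)>0$. Then $\beta>0$, $\delta>0$, and $(\rho,z,u)$ is a seed. Moreover, $(z,u)$ is the unique minimizer of $2\gamma z+\beta u$ over the region \eqref{cone}.
\end{proposition}

\begin{proof}
Write $\approx$ for equality up to $o(1)$ along the sequence. Use the notation of Appendix~\ref{B} with $\hat c=\beta G$, giving $z$ and $W$ their limiting values. Assume first that $\beta>0$.

\emph{Step 1: the stationarity equations.} We have
\[
\gamma z+\hat c\cdot G=\gamma m+m\,\hat c\cdot c+\hat c\cdot F+c\cdot h .
\]
Differentiate this at fixed $\hat c$, and put $\hat T=\partial h/\partial c$. The hypotheses become
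\begin{equation}\label{stat}
m\hat c+h+T^\top\hat c+\hat T^\top c\approx0,\qquad \zeta\approx w\cdot\hat c-c\cdot\U t\mathsf h .
\end{equation}
Let $\psi_0=\sqrt t\,\Psi/\sqrt B$ and, in this proof, $\psi_1=\sqrt t\,\mathsf h-\alpha\psi_0$. These are orthogonal, with $|\psi_0|=1$ and $|\psi_1|^2\approx W$. Define $L_iv=\U a^\dagger(v)\psi_i$ for $i=0,1$. Both operators are strictly lower triangular, because $\phi_j\in\HH(\R^{j-1})$. By \eqref{rules},
\begin{gather*}
T=\sqrt BL_0+wc^\top,\qquad \hat T=\alpha L_0+L_1+w\hat c^\top-(\U t\mathsf h)c^\top,\\
a(v)\mathsf h=\sqrt t\,(v\cdot c)\mathsf h+\sqrt t\,(v\cdot\hat c)\Psi .
\end{gather*}
The first line turns \eqref{stat} and $G=\hat c/\beta$ into
\begin{equation}\label{lin}
ZX+Y+AL_0^\top X+JL_1^\top X\approx0,\qquad Z=\begin{pmatrix}\zeta&z\\z&-1/\beta\end{pmatrix}.
\end{equation}
The second line, with the rule for $a(v)\Psi$, gives
\begin{equation}\label{ann}
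L_0^\top Y=AX,\qquad L_1^\top Y\approx WJX .
\end{equation}

\emph{Step 2: the gap.} Let $\mu$ be the semicircle law on $[-2,2]$, and put
\[
P(s)=\alpha s+\beta(z+\sqrt Bs)^2 .
\]
We claim that there is $\omega>-\min_{[-2,2]}P$ such that
\begin{equation}\label{omega}
\zeta=\omega+W\int\frac{d\mu}{\omega+P},\qquad W\int\frac{d\mu}{(\omega+P)^2}<1 .
\end{equation}
The controls $(-s/2,0,0)$ show that $\mathsf m\le\min P$. So if $W=0$, then $\omega=\zeta$ works.

Suppose $W>0$. The second integral diverges as $\omega\downarrow-\min P$. Hence there is $\omega_0$ for which $\psi=\sqrt W/(\omega_0+P)$ is a unit vector in $L^2(\mu)$. Multiplication by $s$ equals $S+S^\top$, where $S$ is the shift on the orthonormal Chebyshev basis $U_n(s/2)$. Put
\[
\xi=-\langle\psi,S\psi\rangle,\qquad r=\int\psi\,d\mu .
\]
The components of $S\psi$ and $S^\top\psi$ orthogonal to $\psi$ have squared norms $1-\xi^2$ and $1-\xi^2-r^2$. Choose $p\ge0$ and $q$ with $p^2+q^2=r^2$ and $\beta\sqrt{f_3u}\,p-\gamma Dq=\sqrt W\,r$. Then $(\xi,p,q)$ is a control, and the triangle inequality gives $\Gamma\le\int(z+\sqrt Bs)^2\psi^2d\mu$. Therefore
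\[
-\zeta<\mathsf m\le\int P\psi^2\,d\mu-2\sqrt W\,r=-\omega_0-W\int\frac{d\mu}{\omega_0+P}.
\]
So the first equation in \eqref{omega} has a solution $\omega>\omega_0$, and this proves the claim.

\emph{Step 3: a stable solution of the Dyson equation.} Let $Z_\omega$ be $Z$ with $\zeta$ replaced by $\omega$. For $s\in[-2,2]$, the matrix $Z_\omega+sA$ is invertible, and the $(1,1)$ entry of its inverse is $1/(\omega+P(s))$. So $A^{-1}Z_\omega$ has no eigenvalue in $[-2,2]$. Functional calculus gives a real matrix $Q$, of spectral radius less than one, with $Q+Q^{-1}=A^{-1}Z_\omega$.

Put $M=QA^{-1}$. The Chebyshev generating function gives
\[
(Z_\omega+sA)^{-1}=\sum_{n\ge0}(-Q)^nM\,U_n(s/2).
\]
Thus $M=\int(Z_\omega+sA)^{-1}d\mu$ is symmetric. By Parseval's identity and \eqref{omega}, $M$ is stable and
\begin{equation}\label{dyson}
Z=M^{-1}+AMA+WJMJ .
\end{equation}

\emph{Step 4: triangularity forces a fixed point.} Put $\mathcal M=QL_0^\top+MJL_1^\top$. By \eqref{ann} and \eqref{dyson}, $(1+\mathcal M)(X+MY)$ is, up to $o(1)$, the product of $M$ and the left-hand side of \eqref{lin}. So it tends to zero. We show that $1+\mathcal M$ has a uniformly bounded inverse.

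The commutation relation gives
\[
L_iv\cdot L_jv'=(v\cdot v')\langle\psi_i,\psi_j\rangle+\langle a(v')\psi_i,a(v)\psi_j\rangle ,
\]
and $|a(v)\psi_i|\le C(|v\cdot c|+|v\cdot\hat c|)$. Take $W'$ and $\Pi$ from \eqref{lyap}. Far enough along the sequence, vectors $v_0,v_1$ supported on a set $I$ of coordinates therefore satisfy
\[
|L_0v_0+L_1v_1/\sqrt{W'}|^2\le(1+C|X_I|^2)(|v_0|^2+|v_1|^2),
\]
where $X_I$ is the restriction of $X$ to $I$. In particular $\mathcal M$ is uniformly bounded.

Measure columns in the norm $|\Pi^{-1/2}\,\cdot\,|$. By \eqref{lyap}, the row $(Q,\sqrt{W'}MJ)$ is then a strict contraction. Hence there is a fixed $\iota>0$ such that the compression of $\mathcal M$ to $I$ has norm at most $1-\iota$ whenever $|X_I|\le\iota$. Its compression to a single coordinate is zero.

Since $X$ is bounded, the coordinates split into a bounded number of consecutive intervals, each of one of these two types. For this splitting, $1+\mathcal M$ is block triangular with uniformly invertible diagonal blocks. Its inverse is therefore uniformly bounded, and
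\begin{equation}\label{fixed}
X\approx-MY .
\end{equation}

\emph{Step 5: the fixed point is a seed.} At fixed $\hat c$, neither $|h|^2$ nor $h\cdot F$ depends on $c$. With \eqref{ids} this gives
\[
T^\top F=0,\qquad T^\top h=B\hat c,\qquad \hat T^\top h=0,\qquad \hat T^\top F=-B\hat c .
\]
By \eqref{fixed} and the symmetry of $M$, $T^\top\hat c+\hat T^\top c\approx0$. So \eqref{stat} gives $h\approx-m\hat c$, and taking norms gives $\delta|\hat c|^2\approx f_3\gamma^2$.

No subsequence has $c\approx0$. Otherwise $\hat c\approx\beta F$, and so $B\hat c=T^\top h\approx-m\beta T^\top F=0$, which contradicts $|F|^2=f_1>0$.

Let $K=M^{-1}$. By \eqref{fixed},
\[
\hat c/\beta=mc+F+T^\top c\approx(m-K_{12})c-(K_{22}+BM_{11})\hat c .
\]
The $(2,2)$ entry of \eqref{dyson} reads $K_{22}+BM_{11}=-1/\beta$. Hence $K_{12}=m$. Next, $-m\hat c\approx h\approx-K_{11}c-K_{12}\hat c$ gives $K_{11}=0$.

So $M$ has the form in \eqref{root}, and the same $(2,2)$ entry gives $\chi\delta=1/\beta$. From $c\approx-\chi h-F/m$ and \eqref{ids} we get $y=-\chi f_3\gamma$. Lemma~\ref{AT} now yields $\delta>0$ and \eqref{stab}. Finally,
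\[
y=-\frac{f_3\gamma}{\beta\delta},\qquad u=\frac{f_3\gamma^2}{\beta^2\delta}=\frac{\delta y^2}{f_3}.
\]
This is the unique minimizer of $2\gamma z+\beta u$ over \eqref{cone}.

\emph{The case $\beta=0$.} Now $\hat c=0$ and $\alpha\ne0$. Delete the second row and column of every matrix, and the second entries of $X$ and $Y$. Steps 1--4 apply unchanged and give $c\approx-Mh$ with $M$ a scalar. Then \eqref{stat} and $\hat T^\top h=0$ give $h\approx0$. This contradicts $|h|^2=\gamma^2f_3$, so the case does not occur.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

A vector $n$ is a \emph{proximal normal} to a closed set $\mathcal K$ at $\mathsf p\in\mathcal K$ if, for some $C$, we have $n\cdot(\mathsf p'-\mathsf p)\le C|\mathsf p'-\mathsf p|^2$ for all $\mathsf p'\in\mathcal K$. We use the following viability theorem \cite[chapter 4, section 2]{CLSW}.

\begin{quote}
Let $\mathcal V$ be an upper semicontinuous set-valued map on $\R^d$, of at most linear growth, with non-empty compact convex values. Suppose that for each proximal normal $n$ at each $\mathsf p\in\mathcal K$, some $v\in\mathcal V(\mathsf p)$ has $n\cdot v\le0$. Then from each point of $\mathcal K$ there starts an absolutely continuous curve, with velocity in $\mathcal V$ almost everywhere, that stays in $\mathcal K$ for all positive times.
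\end{quote}

\emph{The set.} Let $\mathcal K$ be the set whose section $\mathcal K_\rho$ is the convex hull of $\mathcal R_\rho$. It is closed. Indeed, each of its points is a convex combination of three points of $\mathcal R$, on which $z$ is bounded and $u\ge0$. Along a convergent sequence, components with $u\to\infty$ have vanishing weight, and discarding them can only lower the limit of $u$. The set $\mathcal K$ also inherits \eqref{cone} where $\delta>0$.

\emph{The velocities.} The function $(\sqrt a-\sqrt{a-R})^2$ is convex on $0\le R\le a$, non-increasing in $a$ and non-decreasing in $R$. It follows that $\Gamma-2p\sqrt{f_3u}$ is jointly convex in $(z,u,\xi,q,p^2)$. In particular, $\mathsf m$ is convex in $(z,u)$.

Work on the region $\rho\ge0$, $|z|\le C$, $u\ge0$ given by Lemma~\ref{bounds}, and let $C_0$ bound $\Gamma$ there. Let $\mathcal V$ consist of the vectors $(1,-\dot z,-\dot u)$ that satisfy \eqref{flow} for some control and have $\dot u\le C_0$. At seeds, replace $\mathcal V$ by the convex hull of $\mathcal V\cup\{0\}$. Extend $\mathcal V$ to $\R^3$ by projecting on this region. It has the regularity required by the viability theorem.

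\emph{The normal condition.} At seeds it is trivial. Let $\mathsf p=(\rho,z,u)\in\mathcal K$ not be a seed, and let $-(n_0,2\gamma,\beta)$ be a proximal normal there. Then $\beta\ge0$, and $\mathsf p$ minimizes
\begin{equation}\label{test}
n_0\rho'+2\gamma z'+\beta u'+C|\mathsf p'-\mathsf p|^2
\end{equation}
over $\mathsf p'=(\rho',z',u')\in\mathcal K$. By convexity, it also minimizes $2\gamma z'+\beta u'$ over $\mathcal K_\rho$. We must show that $n_0\ge\mathsf m(\mathsf p)$.

Write $\mathsf p=\sum_i\lambda_i\mathsf p_i$ as a convex combination, with $\lambda_i>0$ and $\mathsf p_i=(\rho,z_i,u_i)\in\mathcal R$. Approximate each $\mathsf p_i$ by a sequence of explorations and vectors $c_i$, with $z\to z_i$ and $|G|^2\to u_i-s_i$ for some $s_i\ge0$. If $\beta>0$, minimality forces $s_i=0$. If $\beta=0$, then $\mathsf m$ does not depend on $u$.

By Lemma~\ref{bounds} the $c_i$ are bounded. So $z$ and $|G|^2$ have uniformly bounded first and second derivatives in $(c,\rho)$ near them, and we may take all approximations at the level $\rho$ itself. Evaluate \eqref{test} at the point $\sum_i\lambda_i(\rho',z,|G|^2+s_i)$ of $\mathcal K$, as a function of $\rho'$ and the $c_i$. It is bounded below by its value at $\mathsf p$, and approaches that value along the sequence. Hence its gradients in the $c_i$ tend to zero, and its derivative in $\rho'$ is asymptotically non-negative. Along a subsequence we obtain the setting of Proposition~\ref{gap} for each $i$, with
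\[
n_0+\sum_i\lambda_i\zeta_i\ge0 .
\]
If $\gamma=\beta=0$, this is already the required inequality.

Otherwise, suppose that $\zeta_i+\mathsf m(\mathsf p_i)>0$ for some $i$. By Proposition~\ref{gap}, $\mathsf p_i$ is a seed and is the unique minimizer of $2\gamma z'+\beta u'$ over a set containing $\mathcal K_\rho$. Then $\mathsf p=\mathsf p_i$, contrary to the choice of $\mathsf p$. Therefore
\[
n_0\ge\sum_i\lambda_i\mathsf m(\mathsf p_i)\ge\mathsf m(\mathsf p).
\]

\emph{Conclusion.} From any point of $\mathcal K_0$ there is now a curve in $\mathcal K$ that obeys \eqref{flow}, with $\rho$ increasing, until it first meets a seed. The control can be chosen measurably by Filippov's lemma \cite{CLSW}.

The curve does meet a seed. If not, then for almost all $\rho\geq0$
\begin{equation}\label{back}
du/d\rho\le2\sqrt{f_3u}-(|z|-2\sqrt B)_+^2 .
\end{equation}
Since $\sqrt{f_3}$ is integrable, $u$ stays bounded. Then \eqref{cone} gives $z\to m$ as $\rho\to\infty$, and \eqref{back} makes $u$ negative, which is impossible.

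Thus $\mathcal K_0\subset\mathcal A$. With Proposition~\ref{forward} we get $\mathcal K_0\subset\mathcal A\subset\mathcal R_0\subset\mathcal K_0$. Proposition~\ref{reduce} completes the proof. \qed

\section{Paths ending at stationary points}\label{D}

We will use the \emph{coasting} control $\xi=z/(2\sqrt B)$, $p=q=0$, which is available when $|z|\le2\sqrt B$. With equality in \eqref{flow}, it keeps both $u$ and $z/\sqrt B$ constant.

\subsection{An estimate near the transition}

Along an admissible path put $\lambda=2\sqrt B-z$, $s=2\sqrt B(1-\xi)$ and $r=\sqrt{p^2+q^2}$. We have $1-\xi^2\le s/\sqrt B$ and $\sqrt a-\sqrt{a-r^2}\ge r^2/(2\sqrt a)$. So \eqref{flow} gives
\begin{equation}\label{near}
\frac{d\lambda}{d\rho}=-\frac{f_3s}{2B}+Dq,\qquad
\frac{du}{d\rho}\le2p\sqrt{f_3u}-(s-\lambda)^2-B^{3/2}\frac{r^4}{4s},
\end{equation}
where $r^4/s=0$ if $s=0$. Also
\begin{equation}\label{ly}
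\lambda=-y-(m-\sqrt B)^2/m .
\end{equation}

\begin{lemma}\label{apriori}
There are $C,c_0>0$, depending only on $f$, with the following property. Let $m\le1$ and $4(1-m)/f_3(0)\le\bar\rho\le c_0$, with $\bar\rho>0$. On $[0,\min(\bar\rho,\rho_0)]$, every admissible path with $u(0)=0$ satisfies
\[
|\lambda|\le C\bar\rho^{\,2},\qquad u\le C\bar\rho^{\,5},\qquad |\lambda-\lambda(0)|\le C\bar\rho^{\,5/2}.
\]
\end{lemma}

\begin{proof}
All integrals and maxima are over this interval. Define $\Theta>0$ and $I$ by
\[
\Theta^2=\bar\rho^{\,2}+\max|\lambda|,\qquad \max u+\int\big[(s-\lambda)^2+r^4/s\big]=I\,\Theta^2\bar\rho^{\,3}.
\]
Integrating \eqref{near} bounds the last expression by $C\sqrt{\max u}\int r$, and hence by $C(\int r)^2$. By the Cauchy--Schwarz and H\"older inequalities,
\[
\int s\le\bar\rho\,\Theta^2(1+\sqrt I),\qquad
\Big(\int r\Big)^2\le\bar\rho\Big(\int\frac{r^4}s\int s\Big)^{1/2}\le\Theta^2\bar\rho^{\,3}\sqrt{I(1+\sqrt I)} .
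\]
Hence $I\le C$. This gives $u\le C\Theta^2\bar\rho^{\,3}$ and, by \eqref{near}, $|\lambda-\lambda(0)|\le C\sqrt{\bar\rho}\,\Theta^2$.

At the right end of the interval there are two cases. If it is the seed, then \eqref{stab} gives $|y|\le C\delta^2\le C\bar\rho^{\,2}$. Otherwise $\delta$ is positive and of order $\bar\rho$. Then \eqref{cone}, which holds by Proposition~\ref{forward} and Lemma~\ref{bounds}, gives $|y|\le C\Theta\bar\rho$. In both cases \eqref{ly} yields $\Theta^2\le C\Theta\bar\rho+C\sqrt{\bar\rho}\,\Theta^2$. For small $c_0$ this implies $\Theta\le C\bar\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

Let $\mathcal Z=\{z:(z,0)\in\mathcal A\}$. It is compact and convex.

For $m\ge1$, the point $(0,m+1/m,0)$ is a seed. No other value belongs to $\mathcal Z$. For $m>1$ this follows from \eqref{cone}, and for $m=1$ from Lemma~\ref{apriori} with $\bar\rho\to0$.

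Let $m<1$. There is no seed at $\rho=0$, so every admissible path has positive length. If $u(0)=0$ and $|z(0)|>2$, then \eqref{back} makes $u$ negative. Thus $\mathcal Z\subset[-2,2]$. Define $\rho_c>0$ by $B(\rho_c)=m^2$. Coasting from the seed $(\rho_c,2m,0)$ shows that $2\in\mathcal Z$.

To find a smaller value, start from the same seed and use the control $(1-\epsilon,0,0)$ down to $\rho_c/2$, with $\epsilon$ small. The ratio $\tilde z=z/(2\sqrt B)$ obeys $\dot{\tilde z}=f_3(\xi-\tilde z)/(2B)$. So at $\rho_c/2$, the difference $1-\tilde z$ is of exact order $\epsilon$, and $u=O(\epsilon^2)$.

Next take $\xi=\tilde z$, $q=0$ and $p=c_1(\epsilon\sqrt u)^{1/3}$, with a small constant $c_1>0$. This is a control, and it keeps $\tilde z$ constant. For some $c_2>0$ it gives
\[
\dot u\le\frac{Bp^4}{1-\xi^2}-2p\sqrt{f_3u}\le-c_2\,\epsilon^{1/3}u^{2/3}.
\]
Hence $u$ vanishes after a time $O(\epsilon^{1/3})$. Coasting from there ends at some $z<2$.

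This proves a) and b). By Theorem~\ref{t1}, since $\mathcal A$ is closed and bounded in $z$, the reachable fractions form the set $\kappa(\mathcal Z)=[0,\kappa_*(m)]$. Part (i) of that theorem gives the bound on the number of queries. \qed

\subsection{Proof of Theorem \ref{t3}}

\emph{The limiting problem.} For $L>0$ and $U\ge0$ put
\[
H_L(U)=\max_{p\ge0,\ s>0}\Big[2p\sqrt U-\frac{p^4}{4s}-(s-L)^2\Big].
\]
The bracket is concave in $(p,s)$. Its stationarity equations give the parametrization
\begin{equation}\label{param}
p^4=8s^2(s-L),\qquad U=4\sqrt2\,s(s-L)^{3/2},\qquad H_L=(s-L)(5s+L),\qquad s\ge L .
\end{equation}
Let $y_*=1+\sqrt{3/2}$ be the positive root of $2y_*^2=1+4y_*$, and let
\[
L_0=y_*-\tfrac14=\tfrac14(3+2\sqrt6).
\]
For $L=L_0$, the value $U=y_*^2$ corresponds to $s=L_0+\frac12$. Substitute $s=L_0+\frac12x^2$ and note that $b^2=5/(12L_0)$. This gives
\[
\tau_*:=\int_0^{y_*^2}\frac{dU}{H_{L_0}(U)}=\int_0^1\Big(4-\frac2{1+b^2x^2}\Big)dx=4-\frac{2\arctan b}b .
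\]
By scaling, for every $\sigma>0$,
\begin{equation}\label{time}
\int_0^{y_*^2\sigma^5}\frac{dU}{H_{L_0\sigma^2}(U)}=\tau_*\sigma .
\end{equation}
Observe that $\Lambda=4L_0/(\tau_*-1)^2$.

\emph{Upper bound.} Let $\theta=1-m\to0$, and take admissible paths ending at $(z_*(m),0)$. By Lemma~\ref{apriori}, $\lambda(0)/\theta^2$ is bounded. Consider a subsequence along which it tends to $L=L_0\sigma_0^2$, with $\sigma_0>0$.

Use the variables $\sigma=\delta/\theta$ and $U=f_3(0)u/\theta^5$. Since $d\delta/d\rho=f_3$, the variable $\sigma$ increases with $\rho$, starting from $-2+o(1)$. On bounded ranges of $\sigma$, Lemma~\ref{apriori} shows that $U$ is bounded and that $\lambda/\theta^2\to L$ uniformly. So \eqref{near} and \eqref{ly} give
\[
\frac{dU}{d\sigma}\le H_L(U)+o(1),\qquad -\frac y{\theta^2}=L+\frac{\sigma^2}4+o(1).
\]
If the seed lies in such a range, multiplying \eqref{stab} by $\delta^2$ gives
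\[
2y^2\le\delta^4-4y\delta^2+o(\theta^4)
\]
there. This means $L+\sigma^2/4\le y_*\sigma^2+o(1)$, that is, $\sigma\ge\sigma_0-o(1)$.

The path therefore extends at least to $\sigma=\sigma_0-o(1)$. At that point \eqref{cone} gives $U\ge y_*^2\sigma_0^5-o(1)$. Integrating the differential inequality from $U=0$, and using Fatou's lemma and \eqref{time}, we get
\[
\tau_*\sigma_0\le\sigma_0+2 .
\]
Hence $L\le\Lambda$.

\emph{Lower bound.} Fix $0<\sigma_0<2/(\tau_*-1)$. Start at the level $\delta=\sigma_0\theta$, from the seed with the least $y$ and with equality in \eqref{cone}. It has $y\sim-y_*\delta^2$. Hence $\lambda\sim L_0\sigma_0^2\theta^2$ and $U\to y_*^2\sigma_0^5$.

Take $q=0$, and let $(s,p)$ be the maximizers in $H_\lambda(f_3u)$ for the current values of $\lambda$ and $u$. While $\lambda$ is of order $\theta^2$ and $u=O(\theta^5)$, \eqref{param} gives $s=O(\theta^2)$ and $p^2=O(\theta s)$. So this defines a control, with
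\[
\Gamma=(s-\lambda)^2+(1+o(1))\frac{p^4}{4s}.
\]
By \eqref{param}, $p^4/(4s)\le\frac25H_\lambda(f_3u)$. Equality in \eqref{flow} therefore gives
\[
\dot u=-(1+o(1))\,H_\lambda(f_3u).
\]
By \eqref{near}, $\lambda$ changes only by $O(\theta^3)$. By \eqref{time}, $u$ then vanishes at $\sigma=(1-\tau_*)\sigma_0+o(1)>-2$, before $\rho$ reaches zero. Coasting from there ends with $2-z\sim L_0\sigma_0^2\theta^2$. Letting $\sigma_0\uparrow2/(\tau_*-1)$ proves that $2-z_*(m)\sim\Lambda\theta^2$.

Finally, \eqref{kappa} gives $\kappa(2-\lambda)\sim\frac2{3\pi}\lambda^{3/2}$ as $\lambda\downarrow0$. \qed

\begin{thebibliography}{99}\small
\bibitem{F04} Y. V. Fyodorov, Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices, \emph{Phys. Rev. Lett.} 92 (2004) 240601.
\bibitem{BD} A. J. Bray and D. S. Dean, Statistics of critical points of Gaussian fields on large-dimensional spaces, \emph{Phys. Rev. Lett.} 98 (2007) 150201.
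\bibitem{FN} Y. V. Fyodorov and C. Nadal, Critical behavior of the number of minima of a random landscape at the glass transition point and the Tracy--Widom distribution, \emph{Phys. Rev. Lett.} 109 (2012) 167203.
\bibitem{KL} J. Kurchan and L. Laloux, Phase space geometry and slow dynamics, \emph{J. Phys. A} 29 (1996) 1929.
\bibitem{GK} J. Grela and B. A. Khoruzhenko, Glass-like transition described by toppling of stability hierarchy, arXiv:2106.01245.
\bibitem{LLR} B. Lacroix-A-Chez-Toine, P. Le Doussal and V. Ros, Typical number and stability of equilibria in large non-reciprocal complex systems, arXiv:2611.08324.
\bibitem{Subag} E. Subag, Following the ground states of full-RSB spherical spin glasses, \emph{Comm. Pure Appl. Math.} 74 (2021) 1021.
\bibitem{AMS} A. El Alaoui, A. Montanari and M. Sellke, Optimization of mean-field spin glasses, \emph{Ann. Probab.} 49 (2021) 2922.
\bibitem{Sellke} M. Sellke, Optimizing mean field spin glasses with external field, arXiv:2105.03506.
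\bibitem{HS1} B. Huang and M. Sellke, Tight Lipschitz hardness for optimizing mean field spin glasses, arXiv:2110.07847.
\bibitem{MS} A. Montanari and E. Subag, Solving overparametrized systems of random equations: I. Model and algorithms for approximate solutions, arXiv:2306.13326.
\bibitem{HSS} B. Huang, M. Sellke and N. Sun, Algorithmic threshold for high-dimensional projection pursuit I: general theory, arXiv:2608.29416.
\bibitem{HS2} B. Huang and M. Sellke, Strong topological trivialization of multi-species spherical spin glasses, arXiv:2308.09677.
\bibitem{HS3} B. Huang and M. Sellke, Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427.
\bibitem{Sch} I. J. Schoenberg, Metric spaces and completely monotone functions, \emph{Ann. Math.} 39 (1938) 811.
\bibitem{Bolt} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, \emph{Comm. Math. Phys.} 325 (2014) 333.
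\bibitem{CMW} M. Celentano, A. Montanari and Y. Wu, The estimation error of general first order methods, arXiv:2002.12903.
\bibitem{BDo} F. Benning and L. D\"oring, Gradient span algorithms make predictable progress in high dimension, \emph{J. Mach. Learn. Res.} 27 (2026), arXiv:2410.09973.
\bibitem{Lehner} F. Lehner, Computing norms of free operators with matrix coefficients, \emph{Amer. J. Math.} 121 (1999) 453.
\bibitem{Biane} P. Biane, On the free convolution with a semi-circular distribution, \emph{Indiana Univ. Math. J.} 46 (1997) 705.
\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R.' Wolenski, \emph{Nonsmooth Analysis and Control Theory}, Springer, 1998.
\bibitem{AT} R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry}, Springer, 2007.
\end{thebibliography}
\end{document}
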